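# Reconciling the Principles of Aggregation and Non-Aggregation: An Exact Condition and a Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto (2025) showed that minimal non-aggregation is incompatible with aggregation over a fixed number of beneficiaries, but can be combined with aggregation over a fixed share of the population. I sharpen both results for real-valued well-being, assuming that non-aggregation does not push the rich below the poverty threshold. For an arbitrary quota of beneficiaries, one inequality is necessary and sufficient for compatibility under weak Pareto. Compatibility has a cost if Pigou-Dalton transfer is imposed and non-aggregation lets its beneficiary overtake others. Under ratio aggregation, a fixed gain that lifts everyone else from sufficiently deep poverty to affluence must then justify a loss to one person that grows logarithmically with population size. I construct a continuous, anonymous and strongly Paretian ordering that satisfies these axioms and attains the bound up to an additive constant. In Sakamoto's ordering the loss grows at least linearly.

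# 1. Introduction

This study asks when a society can respect both the claims of the many and the claims of the worst-off, and at what cost. According to the *aggregation principle*, substantial gains to enough people outweigh a slight loss to one person. According to the *non-aggregation principle*, a substantial gain to a poor person outweighs slight losses to the rich, however numerous they are. The first principle keeps one individual from blocking widely shared improvements. The second expresses the view, defended by Scanlon (1998), that numbers alone cannot justify serious harm.

Fleurbaey and Tungodden (2010) proved that weak forms of the two principles conflict under weak Pareto, Pigou-Dalton transfer and replication invariance. They also showed that the geometric Gini ordering escapes the conflict by giving up replication invariance, a route developed by Asheim and Zuber (2022).

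The closest work to mine is Sakamoto (2025), who asks how many beneficiaries should be needed to outweigh one person's loss. His Proposition 1 shows that a fixed number is too few. His Proposition 6 shows that a fixed share of the population can suffice, when the two principles use the same sizes of gain and loss. The ordering that he constructs combines the poverty gap with average well-being. He observes that it can approve a very large sacrifice by one person, and he leaves open which ordering should be chosen.

To describe the results, let non-aggregation weigh a gain $\alpha$ for the worst-off against losses $\beta$ for the best-off. Let aggregation weigh gains $\gamma$ for $m$ of the $n$ individuals against a loss $\delta$ for one. Put

$$\kappa_n=\frac{\beta\delta(n-1)}{\gamma m}.$$

Well-being ranges over all real numbers, and the loss $\beta$ is assumed not to take the rich below the poverty threshold. Except in the fourth result below, the worst-off person may overtake others when she gains, as she does in Sakamoto's proofs.

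The paper makes four contributions. First, under weak Pareto the two principles are compatible if and only if $\kappa_n\le\alpha$ for all $n$. In that case anonymity, strong Pareto, Pigou-Dalton transfer and continuity can all be added (Propositions 1 and 4). When $m$ is a share $\lambda$ of the population, the condition is $\lambda\alpha\gamma\ge\beta\delta$.

Second, and most importantly, I determine how large a sacrifice the axioms force. Start from an equal and sufficiently poor society, and raise all but one person to a fixed affluent level. Every quasi-ordering satisfying weak Pareto, Pigou-Dalton transfer and the two principles with share $\lambda$ must tolerate a loss of

$$\frac{\beta\delta}{\lambda\gamma}\ln n-O(1)$$

for the remaining person. A new ordering attains this bound up to an additive constant. By contrast, every concave generalized utilitarian ordering satisfying the axioms, including Sakamoto's, tolerates a loss of order at least $n$ (Propositions 2–5).

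Third, under weak Pareto and Pigou-Dalton transfer, I identify exactly which families of thresholds can be combined with a given quota when non-aggregation is required for gains of every size. Unless the quota covers all but a bounded number of people, a single poverty line must separate every poverty threshold from every affluence threshold (Proposition 6). This gives a dilemma of the Fleurbaey–Tungodden type without replication invariance.

Fourth, if overtaking is excluded, as in Sakamoto's printed definition, even replication invariance can be added, and I give the exact condition for this (Proposition 7).

# 2. Notation and Definitions

The framework is that of Sakamoto (2025). A population is $N=\{1,\dots,n\}$ with $n\ge3$, and a profile is a vector $u\in\mathbb R^n$. Its ranked entries are $u_{[1]}\le\dots\le u_{[n]}$ and its mean is $\bar u$. I write $k*x$ for $k$ copies of a number or profile $x$, and $x_+=\max\{x,0\}$. A *social quasi-ordering* $\succcurlyeq$ is a reflexive and transitive relation on $\mathbb R^n$ for each $n$, with strict part $\succ$. It is a *social ordering* if each of these relations is complete.

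**Anonymity.** Every profile is indifferent to its permutations.

**Weak Pareto.** If $v_i>u_i$ for all $i$, then $v\succ u$.

**Strong Pareto.** If $v_i\ge u_i$ for all $i$ and $v\ne u$, then $v\succ u$.

**Pigou-Dalton Transfer.** If $u_i-\varepsilon=v_i\ge v_j=u_j+\varepsilon$ for some real $\varepsilon>0$, and all other entries agree, then $v\succcurlyeq u$.

**Continuity.** All weak upper and lower contour sets are closed.

**Replication Invariance.** For every positive integer $k$, $v\succcurlyeq u$ if and only if $k*v\succcurlyeq k*u$.

I use two standard facts. Finitely many Pigou-Dalton transfers equalize any group at its mean. Also, such transfers never lower a symmetric quasi-concave function.

For non-aggregation, fix $\alpha>\beta>0$, a poverty threshold $\theta_p$ and an affluence threshold $\theta_r$. Throughout the paper,

$$\theta_p\le\theta_r-\beta. \tag{1}$$

Given $\theta_p<\theta_r$, this can always be arranged by reducing $\beta$.

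**Minimal Non-Aggregation.** For all $n$, all $u,v\in\mathbb R^n$, all $i\in N$ and all $M\subseteq N\setminus\{i\}$, we have $v\succcurlyeq u$ whenever

- $u_i=u_{[1]}$ and $u_i+\alpha\le v_i\le\theta_p$;
- $u_j=u_{[n]}\ge\theta_r$ and $v_j=v_{[n]}\ge u_j-\beta$ for all $j\in M$;
- $v_h=u_h$ for all other $h$.

**Rank-Preserving Non-Aggregation.** The same requirement, imposed only when also $v_i=v_{[1]}$.

The second, weaker axiom is the one that Sakamoto prints under the name of minimal non-aggregation. The first is the one applied in the proofs of his Propositions 1–3, and his ordering satisfies it (see his footnote 12). I prove the necessity of the compatibility condition for the weaker axiom and its sufficiency for the stronger one.

For aggregation, fix $\gamma>\delta>0$ and a *quota* $m=m(n)\in\{1,\dots,n-1\}$.

**Quota Aggregation.** For all $n$, all $u,v\in\mathbb R^n$, all $i\in N$ and all $M\subseteq N\setminus\{i\}$ with $|M|\ge m(n)$, we have $v\succcurlyeq u$ whenever $v_i\ge u_i-\delta$, $v_j\ge u_j+\gamma$ for all $j\in M$, and $v_h=u_h$ for all other $h$.

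Sakamoto's *quantitative aggregation* corresponds to an eventually constant quota. His *ratio aggregation* corresponds to $m(n)=\min\{\lceil\lambda n\rceil,n-1\}$ with $\lambda\in(0,1)$; my cap at $n-1$ matters for only finitely many $n$. The coefficient $\kappa_n$ is as in the Introduction. It always satisfies $\kappa_n\ge\beta\delta/\gamma$.

Finally, for $z<r$, define the *tolerated sacrifice*

$$\sigma_n(z,r)=\sup\{L\in\mathbb R:\ (z-L,\ (n-1)*r)\succcurlyeq n*z\}.$$

If $\sigma_n(z,r)$ is unbounded in $n$, then the fixed gain $r-z$ justifies an arbitrarily large loss once enough people receive it. Its growth rate therefore measures the tyranny of aggregation.

# 3. Impossibility and Possibility Results

I begin with necessary conditions. Like the arguments of Fleurbaey and Tungodden (2010) and Sakamoto (2025), they chain applications of the two principles until weak Pareto is contradicted.

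**Lemma 1.** *Let a social quasi-ordering satisfy rank-preserving non-aggregation. Let $y\ge\theta_r$ and $h=\lceil(y-\theta_r)/\beta\rceil+1$. If $x+h\alpha\le\theta_p$, then*

$$(x+h\alpha,\ (n-1)*(\theta_r-\beta))\succcurlyeq(x,\ (n-1)*y).$$

Proof. Lower individuals $2,\dots,n$ to $\theta_r$ in $h-1$ steps of size at most $\beta$, and then lower them by $\beta$ once more. At each step raise individual 1 by $\alpha$. By (1) she remains worst-off, so the axiom applies at each step. ∎

**Proposition 1.** *Let a social quasi-ordering satisfy weak Pareto, quota aggregation and rank-preserving non-aggregation.*

*(a) Then $\kappa_n\le\alpha$ for all $n$.*

*(b) If it also satisfies Pigou-Dalton transfer and replication invariance, then $\beta\delta n\le\alpha(\gamma m(n)-\delta)$ for all $n$.*

Proof. Suppose that, for some population size $n'$ and some $\rho>0$,

$$(\theta_r-t\delta,\ (n'-1)*(\theta_r+t\rho))\succcurlyeq n'*\theta_r \tag{2}$$

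for arbitrarily large $t$. I claim that $\alpha\rho\ge\beta\delta$. The number $h$ in Lemma 1 is at most $t\rho/\beta+2$. If $\alpha\rho<\beta\delta$, then $\theta_r-t\delta+h\alpha\le\theta_p$ for large $t$. The lemma then gives a profile that is at least as good as $n'*\theta_r$ and has every entry below $\theta_r$. This contradicts weak Pareto.

(a) Start from $n*\theta_r$ and arrange individuals $2,\dots,n$ in a circle. Apply aggregation once to each of the $n-1$ rotations of a block of $m$ consecutive individuals, always with individual 1 losing $\delta$. Every other individual gains $m\gamma$ in total. Repeating this gives (2) with $n'=n$ and $\rho=m\gamma/(n-1)$, for every positive multiple $t$ of $n-1$. The claim yields $\kappa_n\le\alpha$.

(b) Replicate the comparison just obtained $k$ times. The entries on its left side exceed $\theta_r$ by a net total of $kt(m\gamma-\delta)$. Equalize everybody except individual 1. This gives (2) with $n'=kn$ and

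$$\rho=\frac{k(m\gamma-\delta)+\delta}{kn-1}.$$

Apply the claim and let $k\to\infty$. ∎

Part (a) excludes every quota with $\inf_n m(n)/n=0$, and so contains Sakamoto's Proposition 1. For ratio aggregation, $\kappa_n\le\beta\delta/(\lambda\gamma)$ and $\kappa_n\to\beta\delta/(\lambda\gamma)$. The condition is then equivalent to $\lambda\alpha\gamma\ge\beta\delta$.

The next result shows that a tyranny of aggregation survives even when the axioms are compatible. In the proof, a group of poor people pays for gains to the rich. Non-aggregation then uses these gains to release the members of the group one at a time, so that the cost falls on fewer and fewer people.

**Proposition 2.** *Let a social quasi-ordering satisfy weak Pareto, Pigou-Dalton transfer, quota aggregation and minimal non-aggregation. Then, for all $n$, all $z<\theta_p-\alpha$ and all $r>\theta_r$,*

$$\sigma_n(z,r)\ \ge\ \kappa_n\left[\ln(n-m)+\frac{r-\theta_r-3\gamma}{\beta}-1\right].$$

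*In particular, $\sigma_n(z,r)$ is unbounded whenever $n-m(n)$ is unbounded.*

Proof. Write $s=n-m$ and $\kappa=\kappa_n$. Let

$$R=\{u\in\mathbb R^n:\ u+n*\varepsilon\succcurlyeq n*z\text{ for all }\varepsilon>0\}.$$

By weak Pareto, $R$ contains $n*z$ and is closed under raising entries. It is closed under aggregation steps and Pigou-Dalton transfers, because these steps are invariant under adding a common constant. It is also closed under non-aggregation steps with $v_i<\theta_p$. Indeed, such a step remains admissible after adding a small $\varepsilon$, and weak Pareto covers larger $\varepsilon$.

Write $[k;x;y]=(k*x,\ (n-k)*y)$. For $1\le k\le s$ and $x\le z$, the following two moves preserve membership in $R$.

*Move A.* Replace $[k;x;y]$ by $[k;\ x-\delta/k;\ y+m\gamma/(n-k)]$. To do so, let individual 1 lose $\delta$ while $m$ of the last $n-k$ individuals gain $\gamma$. Then equalize within each of the two groups.

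*Move B.* If $k\ge2$ and $y\ge\theta_r$, replace $[k;x;y]$ by $[k-1;\ x;\ y-\beta]$. To do so, let individual $k$ gain $\alpha$ while the last $n-k$ individuals lose $\beta$. Then raise individual $k$ to $y-\beta$. Both steps are admissible because $x+\alpha<\theta_p\le y-\beta$.

Start from $[s;z;\theta_r-\beta]$, which belongs to $R$. At stage $k=s,s-1,\dots,1$, apply Move A as long as $y<\theta_r$. Then apply Move B if $k\ge2$, and stop if $k=1$.

Let $\theta_r+e_k$ be the value of $y$ once the A-moves of stage $k$ are completed, and put $e_{s+1}=0$. Each A-move raises $y$ by at most $\gamma$, so $0\le e_k<\gamma$. The A-moves of stage $k$ raise $y$ by $\beta+e_k-e_{k+1}$ in total. They lower $x$ by $a_k$ times this amount, where

$$a_k=\frac{\delta(n-k)}{m\gamma k}=\frac{\kappa}{\beta}\left(\frac1k-\frac{k-1}{(n-1)k}\right).$$

The numbers $a_k$ are positive and decreasing. They satisfy $a_1=\kappa/\beta$ and $\beta\sum_{k=1}^s a_k\ge\kappa(\ln s-1)$. Hence the total fall in $x$ is

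$$\sum_{k=1}^s a_k(\beta+e_k-e_{k+1})=\beta\sum_{k=1}^s a_k+a_1e_1-\sum_{k=2}^s(a_{k-1}-a_k)e_k\ \ge\ \kappa\left(\ln s-1-\frac\gamma\beta\right).$$

The process begins with an A-move, so it has a last one. Let $[k^*;x^*;y^*]$ be the profile just before that move. Then $y^*<\theta_r$ and

$$z-x^*\ge\kappa(\ln s-1-\gamma/\beta)-\delta.$$

Raising entries shows that $[1;x^*;\theta_r]\in R$.

Now apply $t$ further A-moves, where $t\ge0$ is the largest integer with $tm\gamma/(n-1)<r-\theta_r$. Maximality gives $t\delta\ge\kappa(r-\theta_r)/\beta-\delta$. We reach a profile $[1;x;y]\in R$ with $y<r$ and

$$z-x\ge\kappa\left(\ln s-1+\frac{r-\theta_r-\gamma}{\beta}\right)-2\delta.$$

For every small $\varepsilon>0$ we have $[1;x+2\varepsilon;r]\succ[1;x+\varepsilon;y+\varepsilon]\succcurlyeq n*z$. Thus $\sigma_n(z,r)\ge z-x$. Both assertions follow because $\delta\le\kappa\gamma/\beta$. ∎

Note that the proof uses neither completeness nor any link between population sizes. The result resembles the calibration dilemmas of Nebel and Stefánsson (2023), in which judgments about small stakes force extreme judgments about large ones. Their results concern particular families of theories, while no functional form is assumed here.

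Let us now examine generalized utilitarianism with a population-dependent transformation, the class to which Sakamoto's ordering belongs.

**Proposition 3.** *Suppose that a social ordering is represented on each $\mathbb R^n$ by $\sum_i g_n(u_i)$, with $g_n$ concave and strictly increasing. If it satisfies quota aggregation and rank-preserving non-aggregation, then $\sigma_n(z,r)\ge(n-1)\kappa_n$ for all $z\le\theta_p-\alpha$ and $r\ge\theta_p$.*

Proof. Write $g=g_n$, and let $c\ge0$ be its limiting slope at $+\infty$. Apply aggregation with $m$ beneficiaries whose well-being tends to infinity. This gives $g(x)-g(x-\delta)\le m\gamma c$ for every $x$. By concavity,

$$g(z)-g(z-L)\le Lm\gamma c/\delta\quad\text{for all }L\ge0.$$

Non-aggregation gives

$$g(r)-g(z)\ge g(\theta_p)-g(\theta_p-\alpha)\ge(n-1)[g(\theta_r)-g(\theta_r-\beta)]\ge(n-1)\beta c.$$

For $L=(n-1)\kappa_n$ we have $Lm\gamma c/\delta=(n-1)^2\beta c$. The gains of the other $n-1$ individuals therefore cover this loss. ∎

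The proof also shows that $c>0$. Hence a transformation that is bounded above, which Sakamoto suggests as a remedy in his concluding section, violates quota aggregation.

To close the gap between Propositions 2 and 3, I give up additive separability. Fix $n$, write $\kappa=\kappa_n$, and put $\eta=\delta/(m\gamma-\delta)>0$. Then

$$(1+\eta)\kappa=\eta(n-1)\beta. \tag{3}$$

Let $P_u(T)=\sum_i(T-u_i)_+$ be the poverty gap at the line $T$. For a candidate welfare level $z$, put

$$b(z)=\min\{\kappa,(\theta_p-z)_+\},\qquad \ell(z)=z+b(z),$$

$$\Phi(u,z)=\eta\sum_i(u_i-z)-\sup_{t\ge0}\Big[P_u(\ell(z)-t)-n\,b(z)\,e^{-t/\kappa}\Big].$$

**The poverty-allowance ordering.** Let $W(u)$ be the solution $z$ of $\Phi(u,z)=0$. Then $v\succcurlyeq u$ if and only if $W(v)\ge W(u)$.

In words, each poverty line up to $\ell(z)$ carries an allowance, and the allowance shrinks exponentially as the line is lowered. A profile reaches welfare $z$ if, at every such line, its poverty gap is covered by the allowance together with a multiple of its total surplus over $z$.

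Above $\theta_p$, the value $W$ is an expectile (Newey and Powell 1987). Implicitly defined values also appear in Gul (1991) and, for social welfare, in Echenique, Mekonnen and Yenmez (2026). The ingredient specific to the present problem is the exponential allowance.

**Proposition 4.** *Suppose that $\kappa_n\le\alpha$ for all $n$. Then the poverty-allowance ordering is well defined and satisfies anonymity, strong Pareto, Pigou-Dalton transfer, continuity, quota aggregation and minimal non-aggregation. Moreover, for all $u,v\in\mathbb R^n$,*

$$v\succcurlyeq u\quad\Longrightarrow\quad u_{[1]}-v_{[1]}\le\kappa_n\left[\ln n+\frac{v_{[n]}-u_{[1]}}{\beta}\right]. \tag{4}$$

*In particular, $\sigma_n(z,r)\le\kappa_n[\ln n+(r-z)/\beta]$ for all $z<r$.*

Proof. *Basic properties.* The supremum in $\Phi$ lies between $0$ and $P_u(\ell(z))$. The expressions inside it are Lipschitz in $(u,z)$, uniformly in $t$, so $\Phi$ is continuous. Since $\ell$ is nondecreasing and $b$ is nonincreasing, the supremum is nondecreasing in $z$. Hence $\Phi(u,\cdot)$ decreases strictly from $+\infty$ to $-\infty$. Thus $W$ is well defined, and $W(u)-z$ has the sign of $\Phi(u,z)$.

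As a function of $u$, $\Phi$ is continuous, symmetric, concave and strictly increasing in each entry. This gives continuity, anonymity, strong Pareto and the quasi-concavity of $W$, and hence Pigou-Dalton transfer. Since $0\le b\le\kappa$, we have $be^{-t/\kappa}\ge(b-t)_+$ for $t\ge0$. Therefore $W(n*z)=z$.

*Aggregation.* An aggregation step raises each poverty gap by at most $\delta$. It raises $\eta\sum_i u_i$ by at least $\eta(m\gamma-\delta)=\delta$. So it lowers neither $\Phi$ nor $W$.

*Non-aggregation.* Let $u,v,i,M$ be as in the axiom. Put $z=W(u)$, $b=b(z)$, $\ell=\ell(z)$ and $p=u_i=u_{[1]}$. Every entry of $v$ is at least $p$, so $W(v)\ge z$ if $p\ge z$. Assume therefore that $p<z$, and put $q=p+\kappa$. Then $q\le\ell$, because either $\ell=z+\kappa$, or $\ell\ge\theta_p\ge p+\alpha\ge q$.

For a profile $w$, define

$$f_w(T)=P_w(T)-\eta\sum_h(w_h-z),\qquad B(T)=nb\,e^{(T-\ell)/\kappa}.$$

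Then $W(w)\ge z$ if and only if $f_w(T)\le B(T)$ for all $T\le\ell$. This holds for $u$, and I prove it for $v$ in four steps.

Step 1: $v_j\ge\ell$ for all $j\in M$. If $z\le\theta_p$, then $\ell\le\theta_p\le v_j$ by (1). If $z>\theta_p$, then $b=0$ and $\ell=z$, and $f_u(z)\le0$ can be written as

$$(1+\eta)P_u(z)\le\eta\sum_h(u_h-z)_+.$$

The left side is at least $(1+\eta)\kappa$, since $z-p\ge\kappa$. The right side is at most $\eta(n-1)(u_{[n]}-z)_+$. By (3), $u_{[n]}\ge z+\beta$, and so $v_j\ge z=\ell$.

Step 2: $f_v\le B$ on $[q,\ell]$. For $T$ in this interval, the gap of individual $i$ falls by at least $\kappa$. By Step 1, no other gap rises. Total well-being changes by at least $\kappa-(n-1)\beta$. Hence, by (3),

$$f_v(T)-f_u(T)\le-(1+\eta)\kappa+\eta(n-1)\beta=0.$$

Step 3: $f_v\le0\le B$ on $(-\infty,p]$. Let $E=\sum_h(v_h-z)$. We have $P_v(\ell)\ge\sum_h(\ell-v_h)=nb-E$. Step 2 at $T=\ell$ therefore gives

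$$nb-(1+\eta)E\le f_v(\ell)\le nb,$$

so $E\ge0$. For $T\le p$, it follows that $f_v(T)=-\eta E\le0$.

Step 4: $f_v\le B$ on $[p,q]$. Write $T=p+\tau\kappa$ with $\tau\in[0,1]$. The function $f_v$ is convex, and $\tau\le e^{\tau-1}$. Steps 2 and 3 give

$$f_v(T)\le(1-\tau)f_v(p)+\tau f_v(q)\le\tau B(q)\le e^{\tau-1}B(q)=B(T).$$

Thus $W(v)\ge W(u)$.

*The bound (4).* Let $v\succcurlyeq u$, and now put $z=u_{[1]}$ and $L=z-v_{[1]}$. Then $W(v)\ge W(u)\ge z$, so $\Phi(v,z)\ge0$. At $t=\kappa\ln n$ the allowance equals $b(z)$, and the poverty gap is at least $L+b(z)-\kappa\ln n$. Hence

$$L-\kappa\ln n\le\eta\sum_h(v_h-z)\le\eta\big[(n-1)(v_{[n]}-z)-L\big].$$

Rearranging and using (3),

$$L\le\frac{\kappa\ln n}{1+\eta}+\frac{\kappa(v_{[n]}-z)}{\beta},$$

which implies (4). ∎

Propositions 1(a) and 4 show that $\kappa_n\le\alpha$ is the exact compatibility condition, under either version of non-aggregation. The restrictions $\alpha=\gamma$ and $\beta=\delta$ in Sakamoto's Proposition 6 are not needed.

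For an illustration, take $\alpha=\gamma=10$, $\beta=\delta=1$, $\lambda=1/2$, $\theta_p=100$ and $\theta_r=101$. In a society of $10^8$ people at level 85, let all but one rise to 105. Every ordering covered by Proposition 3 allows the remaining person to lose more than 19 million units. The poverty-allowance ordering allows her to lose fewer than 8.

The upper and lower bounds match asymptotically. Let $\sigma_n^*(z,r)$ be the infimum of $\sigma_n(z,r)$ over all social quasi-orderings that satisfy the four axioms of Proposition 2.

**Proposition 5.** *Suppose that $\kappa_n\le\alpha$ for all $n$, and fix $z<\theta_p-\alpha$ and $r>\theta_r$.*

*(a) Under ratio aggregation,*

$$\sigma_n^*(z,r)=\frac{\beta\delta}{\lambda\gamma}\ln n+O(1),$$

*and the poverty-allowance ordering attains this value up to $O(1)$.*

*(b) For any quota with $n-m(n)\to\infty$,*

$$\sigma_n^*(z,r)=(1+o(1))\,\kappa_n\ln(n-m(n)),$$

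*and this rate is attained by an anonymous, strongly Paretian social ordering that satisfies the four axioms.*

Proof. (a) Here $\kappa_n=\beta\delta/(\lambda\gamma)+O(1/n)$ and $\ln(n-m)=\ln n+O(1)$. Apply Propositions 2 and 4.

(b) Proposition 2 gives the lower bound. The axioms do not link population sizes, so it suffices to construct the ordering for large $n$ and to use $W$ for the other sizes.

Put $s=n-m$, $C=\lceil\ln s\rceil$ and $K=Cs$, so that $\ln K=(1+o(1))\ln s$. If $K\ge n$, Proposition 4 already gives the upper bound. Otherwise, let $W'$ be the poverty-allowance function for $K$ individuals and quota $K-s$. Its coefficient is

$$\kappa'=\frac{\beta\delta(K-1)}{\gamma(K-s)}\le\frac{C}{C-1}\cdot\frac{\beta\delta}{\gamma}.$$

Thus $\kappa'\le(1+o(1))\kappa_n$. Since $\beta\delta/\gamma<\alpha$, we also have $\kappa'\le\alpha$ for large $n$, so the proof of Proposition 4 applies to $W'$. Define

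$$V(u)=\min_{A\subseteq N,\ |A|=K}W'(u_A),$$

where $u_A$ is the restriction of $u$ to $A$. This function is symmetric, nondecreasing and quasi-concave.

In an aggregation step from $u$ to $v$, every $A$ contains at least $K-s$ beneficiaries. If $i\in A$, the restriction to $A$ is an aggregation step, and otherwise $v_A\ge u_A$. Hence $V(v)\ge V(u)$.

In a non-aggregation step, choose $A$ attaining $V(v)$. If $A$ contains some $j\in M$ but not $i$, replace $j$ by $i$. Since $v_i\le v_j$, the new set still attains the minimum. Now either $i\in A$ and the restriction to $A$ is a non-aggregation step, or $v_A=u_A$. In both cases $V(v)=W'(v_A)\ge W'(u_A)\ge V(u)$.

Rank profiles by $V$ and break ties by $W$. The resulting ordering satisfies all the required axioms. Applying (4) to $W'$ gives $\sigma_n(z,r)\le\kappa'[\ln K+(r-z)/\beta]$. ∎

So far there has been one pair of thresholds. Sakamoto (2025, Section 4) also proposes to respect non-aggregation over several threshold intervals. Say that a social quasi-ordering *protects* a pair $\theta_p<\theta_r$ if, for every $\alpha>0$, it satisfies minimal non-aggregation at these thresholds for some $\beta\in(0,\alpha)$ obeying (1).

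**Proposition 6.** *Fix a quota and a nonempty set $\Theta$ of threshold pairs. There exists a social quasi-ordering that protects every pair in $\Theta$ and satisfies weak Pareto, Pigou-Dalton transfer and quota aggregation for some $\gamma>\delta>0$ if and only if at least one of the following holds:*

*(i) $n-m(n)$ is bounded;*

*(ii) $\inf_n m(n)/n>0$, and the intervals $[\theta_p,\theta_r)$ with $(\theta_p,\theta_r)\in\Theta$ have a common point.*

Proof. *Necessity.* Suppose that (i) fails. Proposition 1(a) gives $\inf_n m(n)/n>0$. Let $\theta^*$ be the supremum of the poverty thresholds in $\Theta$. If $\theta^*<\theta_r$ for every pair, then $\theta^*$ is a common point.

Otherwise, take a pair with $\theta_r\le\theta^*$, and fix parameters $\alpha,\beta$ for it. Choose $(\theta_p',\theta_r')\in\Theta$ and $z$ with $\theta_r-\beta<z<\theta_p'$. Choose also $\alpha'\in(0,\theta_p'-z)$ and $r>\max\{\theta_r,\theta_r'\}$. By Proposition 2 for the second pair, there are arbitrarily large $L$ such that

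$$(z-L,\ (n-1)*r)\succcurlyeq n*z$$

for some $n$. Now use Lemma 1 for the first pair, where $h$ depends on neither $n$ nor $L$. For large $L$ it gives a profile that is at least as good as $n*z$, with all entries at most $\theta_r-\beta<z$. This contradicts weak Pareto.

*Sufficiency of (i).* Use the geometric Gini function $G(u)=\sum_k2^{-k}u_{[k]}$, as in Fleurbaey and Tungodden (2010). It is symmetric, concave and strictly increasing.

In a non-aggregation step, the members of $M$ occupy the top $|M|$ ranks throughout. The gain of $i$ adds at least $2^{-(n-|M|)}\alpha$ to $G$, and the losses subtract at most $2^{-(n-|M|)}\beta$. So every pair is protected.

Let $S=\max_n(n-m(n))$. In an aggregation step, the loss subtracts at most $\delta/2$. The gains lower no ranked entry. They raise the sum of the lowest $n-m+1$ entries by at least $\gamma$, because every group of that size contains a beneficiary. They therefore add at least $2^{-S-1}\gamma$, and we may take $\delta=2^{-S}\gamma$.

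*Sufficiency of (ii).* Let $\theta$ be a common point. Use an ordering of Sakamoto's form $\sum_i g_n(u_i)$, where $g_n$ is continuous with slope $1$ below $\theta$ and slope $1/n$ above it. Non-aggregation holds with $\beta=\min\{\alpha/2,\theta_r-\theta\}$. Aggregation holds with $\gamma=1$ and $\delta=\inf_n m(n)/n$. ∎

Thus, under weak Pareto and Pigou-Dalton transfer, protecting just two disjoint intervals rules out ratio aggregation for every $\lambda<1$, however large $\gamma$ and however small $\delta$ may be.

Finally, consider rank-preserving non-aggregation. Here a known rule, the mixed utilitarian–maximin ordering (see Bossert and Kamaga 2020), gives a further possibility result.

**Proposition 7.** *There exists a social quasi-ordering satisfying weak Pareto, Pigou-Dalton transfer, replication invariance, quota aggregation and rank-preserving non-aggregation if and only if*

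$$\beta\delta n\le\alpha(\gamma m(n)-\delta)\quad\text{for all }n.$$

*In that case it can be chosen to be a continuous, anonymous and strongly Paretian ordering with $\sigma_n(z,r)\le\alpha(r-z)/\beta$ for all $n$ and $z<r$.*

Proof. Necessity is Proposition 1(b). For sufficiency, rank profiles by $\beta u_{[1]}+\alpha\bar u$. This function is continuous, symmetric, concave, strictly increasing and unchanged by replication.

A rank-preserving non-aggregation step raises the minimum by at least $\alpha$ and lowers the mean by at most $\beta$. An aggregation step lowers the minimum by at most $\delta$ and raises the mean by at least $(m\gamma-\delta)/n$. Neither step lowers the function.

Lastly, if $L\ge0$ and $(z-L,(n-1)*r)\succcurlyeq n*z$, then $\beta L\le\alpha(r-z)$. ∎

The condition holds for ratio aggregation with $\alpha=\gamma=10$, $\beta=\delta=1$ and $\lambda=1/20$. These values also meet the hypothesis of Sakamoto's Proposition 3, with $n=20$ and $h=11$. His Propositions 2 and 3 therefore fail for the axiom as printed, and should be read with the version that permits overtaking. The same example shows that overtaking is essential to Proposition 2 above.

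# 4. Concluding Remarks

Within the framework of Section 2, the inequality $\kappa_n\le\alpha$ decides whether the two principles are compatible with weak Pareto. With Pigou-Dalton transfer and overtaking, ratio aggregation forces an unbounded sacrifice. Its least possible growth is logarithmic in population size, with the coefficient $\beta\delta/(\lambda\gamma)$. This gives one criterion for the choice that Sakamoto left open: a planner who wishes to minimize the sacrifice should leave the concave generalized utilitarian class, and can use the poverty-allowance ordering instead.

Three questions remain. First, the lower bound concerns societies that start below $\theta_p-\alpha$ and gains that end above $\theta_r$. The upper bound (4) holds for all profiles, but I do not claim that it is optimal elsewhere. Nor have I determined the additive constant in Proposition 5(a).

Second, the necessity arguments use arbitrarily high or low levels of well-being. A bounded domain would need a separate analysis.

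Third, I have not shown that the poverty-allowance ordering is the only one attaining the optimal rate. An axiomatic characterization of the orderings that attain it is left for future work.

# References

Asheim, G. B., and S. Zuber (2022). Rank-discounting as a resolution to a dilemma in population ethics. In *The Oxford Handbook of Population Ethics*. Oxford University Press.

Bossert, W., and K. Kamaga (2020). An axiomatization of the mixed utilitarian–maximin social welfare orderings. *Economic Theory* 69, 451–473.

Echenique, F., T. Mekonnen, and M. B. Yenmez (2026). Endogenous inequality aversion: Decision criteria for triage and other ethical trade-offs. arXiv:2601.22250.

Fleurbaey, M., and B. Tungodden (2010). The tyranny of non-aggregation versus the tyranny of aggregation in social choices: A real dilemma. *Economic Theory* 44, 399–414.

Gul, F. (1991). A theory of disappointment aversion. *Econometrica* 59, 667–686.

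Nebel, J. M., and H. O. Stefánsson (2023). Calibration dilemmas in the ethics of distribution. *Economics and Philosophy* 39, 67–98.

Newey, W. K., and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Sakamoto, N. (2025). A class of practical and acceptable social welfare orderings that satisfy the principles of aggregation and non-aggregation: Reexamination of the tyrannies of aggregation and non-aggregation. arXiv:2501.09979.

Scanlon, T. M. (1998). *What We Owe to Each Other*. Harvard University Press.
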